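# Half a Nat per Observation: The Exact Cost of Support Discovery in Online High-dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online sparse estimator passes through a discovery phase before its error approaches the noise level. We determine the length of this phase, including the leading constant. For Gaussian covariates, an $s$-sparse target in $\mathbb R^p$ of norm at most $R$, and an accuracy $\delta$ well above the noise level, it is

$$
(2+o(1))\,s\log\frac{pR}{s\delta}
$$

observations. A one-pass hard-thresholding algorithm attains this count with $O(p)$ stored numbers and $O(p)$ operations per observation. It needs no beta-min condition and no moments of the noise. The converse is a general limit on streaming regression: for every bounded prior, an algorithm whose memory is subquadratic in the sample size extracts at most $\frac12+o(1)$ nats per observation. This holds even when the noise is superpolynomially small and the algorithm has a free sliding window of raw data. The two bounds give a sharp threshold for all memory budgets between $p^{1+\omega}$ and $s^{2-\omega}$ bits, for any fixed $\omega\in(0,1)$.

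## 1 Introduction

When data arrive in a stream, a regression method must summarize each observation and then discard it. We study the cost of this restriction in the sparse linear model

$$
Y_t=X_t^\top\beta^*+\varepsilon_t,\qquad
\beta^*\in\mathcal B(s,R)=\{\beta\in\mathbb R^p:\|\beta\|_0\le s,\ \|\beta\|_2\le R\}. \tag{1}
$$

The noise is independent of the covariates and may be heavy-tailed. Thus $\beta^*$ is the regression slope at every quantile level.

Zhou and Lin (2026) proposed adaptive iterative hard thresholding (AIHT) for online quantile regression. It takes subgradient steps on a sliding window and thresholds only at the ends of epochs. Their analysis separates support discovery from refinement and identifies the step-size mass of an epoch as the quantity to schedule. Their guarantees apply after an assumed burn-in, and the length of the discovery phase is left open. We ask how long that phase must be, and which schedule makes it shortest.

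To our knowledge, the best previous upper bounds for methods with linear memory come from multistage mirror descent (Juditsky et al., 2023; Ilandarideva et al., 2023). These methods allow general designs, but spend order $s\log p$ observations on every halving of the error. Accuracy $\delta$ therefore costs order $s\log p\cdot\log(R/\delta)$. For dense quantile regression, Shen et al. (2024) obtain a first phase of order $p\log(R/\delta)$. By comparison, noiseless batch $\ell_1$ minimization needs about $2s\log(p/s)$ observations when $s\ll p$ (Donoho and Tanner, 2009).

On the lower-bound side, Steinhardt and Duchi (2015) showed that sparse regression becomes harder with memory below the dimension. For dense regression with subquadratic memory, Sharan et al. (2019) proved that $\Omega(p\log\log(R/\delta))$ observations are necessary. OpenAI (2026a) recently proved $\Omega(p\log(R/\delta))$ for exact measurements of a uniformly random direction. None of these bounds identifies a threshold.

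This paper makes three contributions.

1. **An additive discovery time.** We give a hard-thresholding algorithm whose discovery time is $2s\log(p/s)+2s\log(R/\delta)$ to first order (Theorem 2). The first term is the batch $\ell_1$ threshold. The second is the time the Kaczmarz method would need if it were told the support.
2. **A limit of half a nat per observation.** An observation can carry $\frac12\log(1+R^2/\sigma^2)$ nats at noise level $\sigma$. We prove that a streaming algorithm with subquadratic memory retains at most $\frac12+o(1)$ of them, whatever the prior and the dimension (Theorem 3).
3. **A sharp threshold.** The optimal success probability jumps from zero to one at $2s\log(pR/(s\delta))$ observations (Theorem 4). In the dense case, the entire learning curve of the Kaczmarz method is optimal (Corollary 5).

## 2 Methodology

### 2.1 Notation and preliminaries

Logarithms are natural, and $I(\cdot\,;\cdot)$ denotes mutual information. The letter $C$ denotes universal constants, and $C_\gamma$ denotes constants depending only on $\gamma$. We write $S=\operatorname{supp}(\beta^*)$ and $Z_t=(X_t,Y_t)$. The map $H_\lambda$ sets to zero every coordinate of magnitude at most $\lambda$, and $\operatorname{clip}_c$ is the projection onto $[-c,c]$.

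An **$(M,W)$-algorithm** has $M$ bits of memory and free access to the preceding $W$ raw observations. From a fixed initial state it computes

$$
V_t=\Phi_t(V_{t-1},Z_{t-W},\dots,Z_t)\in\{0,1\}^M,
\qquad
\hat\beta=\Phi(V_n,Z_{n-W+1},\dots,Z_n).
$$

The maps are arbitrary measurable functions and may depend on an independent random seed. Running time is unrestricted. The class contains finite-precision AIHT with any step sizes and any thresholding schedule.

### 2.2 Epoch mass and the cost of discovery

The following heuristic motivates the algorithm. Freeze an estimate whose error has norm $r$, and average $k$ fresh gradient steps from it. The result resembles $\beta^*$ plus Gaussian noise of variance $(r^2+\sigma^2)/k$ in each coordinate. We call the inverse of this variance the *mass* of the epoch.

Masses add if the unthresholded results of all epochs are averaged with the appropriate weights. Let $r(a)$ be the error obtained by thresholding this average at total mass $a$. An additional mass $da$ then costs $\{r(a)^2+\sigma^2\}\,da$ observations.

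Now threshold at level $\sqrt{2\log(p/s)/a}$. A coefficient of size $b$ is missed until $a=2\log(p/s)/b^2$, and until then it contributes $b^2$ to $r(a)^2$. Its discovery therefore costs $2\log(p/s)$ observations, *whatever its size*. Afterwards it contributes only $1/a$. Soft thresholding would keep a squared bias of $2\log(p/s)/a$, and so would pay the dimension factor again at every scale.

The accumulation of precision appears in the statistical-physics analyses of Rossi et al. (2016) and Manoel et al. (2017), who consider a known prior and proportional asymptotics. We need a finite-sample version that is uniform over signals and tolerates heavy tails.

### 2.3 Cumulative iterative hard thresholding

Fix $\gamma\in(0,1/50]$. Put $a_0=0$ and, for $j\ge1$,

$$
a_j=\frac{s}{R^2}(1+\gamma)^{j-1},\qquad
\alpha_j=a_j-a_{j-1},\qquad
\ell_j=\log\frac{2j^2}{\gamma},\qquad
n_j=\lceil2\gamma^{-6}\ell_j\rceil .
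$$

Let $\lambda^2=2(1+\gamma)^3\log\{p/(s\gamma^4)\}$.

**Algorithm 1.** Start from $u_0=\beta_0=0$. Epoch $j=1,2,\dots$ has four steps.

1. Read $n_j$ observations. Let $c$ be the $\lceil(1-\gamma^2)n_j\rceil$-th smallest value of $|Y-X^\top\beta_{j-1}|$ among them.
2. On further observations $i=1,2,\dots$, compute $\psi_i=\operatorname{clip}_c(Y_i-X_i^\top\beta_{j-1})$ and accumulate
$$
g=\sum_{i\le N}\psi_iX_i,\qquad q=\sum_{i\le N}\psi_i^2 .
$$
Stop at the first $N\ge n_j$ for which $N^2\ge\alpha_jq$.
3. Draw an independent $\zeta_j\sim N(0,I_p)$ and set
$$
v_j=\beta_{j-1}+g/N+\sqrt{1/\alpha_j-q/N^2}\;\zeta_j .
$$
4. Average and threshold:
$$
u_j=\frac{a_{j-1}u_{j-1}+\alpha_jv_j}{a_j},\qquad
\beta_j=H_{\lambda/\sqrt{a_j}}(u_j).
$$

Step 2 terminates because $q\le Nc^2$. The masses are fixed in advance, while the epoch lengths are chosen by the data. Thresholding never alters $u_j$, so a weak coordinate keeps its accumulated evidence. The algorithm needs neither the noise level nor a rule for switching phases.

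## 3 Main Theory

Write $r_j=\|\beta_j-\beta^*\|_2$. Let $k_j$ be the number of observations in epoch $j$, and let $T_J=\sum_{j\le J}k_j$. All proofs are in the Appendix.

### 3.1 Assumptions and Gaussian representation

**(A1)** The covariates $X_t$ are i.i.d. $N(0,I_p)$.

**(A2)** The errors are i.i.d. and independent of the covariates. For some Borel set $\mathcal A$,
$$
\mathbb P(\varepsilon\notin\mathcal A)\le\gamma^3,\qquad
\mathbb E[\varepsilon^2\mathbf 1\{\varepsilon\in\mathcal A\}]\le\sigma^2 .
$$

Every noise distribution satisfies (A2) with some finite $\sigma$. The lower bounds use $N(0,\sigma^2)$ noise, which satisfies (A2) for every $\gamma$.

**Lemma 1 (Gaussian representation).** *Under (A1)–(A2), there are independent vectors $\xi_j\sim N(0,I_p)$, on an enlarged probability space, such that*

$$
v_j=\beta^*+\alpha_j^{-1/2}\xi_j+b_j .
$$

*With probability at least $1-7\gamma$, for all $j\ge1$,*

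$$
\|b_j\|_2\le2\gamma^2r_{j-1}+\frac C\gamma\sqrt{\frac{\ell_j}{\alpha_j}},
\qquad
k_j\le(1+4\gamma)\alpha_j(r_{j-1}^2+\sigma^2)+2n_j. \tag{2}
$$

### 3.2 Convergence analysis

**Theorem 2 (Convergence from a cold start).** *Assume (A1)–(A2). For every $1\le s\le p$, $\beta^*\in\mathcal B(s,R)$ and $J\ge1$, with probability at least $1-C\gamma$,*

$$
T_J\le(1+C\gamma)\Big\{2s\log\frac ps+s\log\frac{a_J}{a_1}+\sigma^2a_J\Big\}+C_\gamma(s+J\log2J), \tag{3}
$$

$$
a_Jr_J^2\le(2+C\gamma)\,s\log\frac ps+C_\gamma(s+\log2J). \tag{4}
$$

*The same bounds hold for a finite-precision version with no window and $C_\gamma(p+\log2J)\log K$ bits of memory. Here $K$ is the right side of (3) plus $2p+(R+\sigma)\sqrt{a_J}$.*

**Remarks.** Given $\delta\le R$, take the first $J$ with $a_J\delta^2\ge(2+C\gamma)s\log(p/s)+2C_\gamma s$. Provided $\log2J\le s$, the theorem gives $r_J\le\delta$ after at most

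$$
(2+C\gamma)\Big\{s\log\frac{pR}{s\delta}+\frac{\sigma^2}{\delta^2}\,s\log\frac ps\Big\}
+C_\gamma\Big\{s+\frac{s\sigma^2}{\delta^2}+J\log2J\Big\} \tag{5}
$$

observations, with new constants. We have used $\log\log(ep/s)\le\gamma\log(p/s)+C_\gamma$.

The two leading terms are the costs of discovery and refinement. The refinement term corresponds to squared error $2\sigma^2s\log(p/s)/n$, which for Gaussian noise is the batch minimax rate with its exact constant (Su and Candès, 2016). The rest of the paper shows that the discovery term is also exact.

### 3.3 Information analysis

**Theorem 3 (Half a nat per observation).** *Assume (A1), with independent $N(0,\sigma^2)$ errors and $\sigma>0$. Let $\beta^*$ have any prior supported on the ball of radius $R$, independently of the covariates and errors. Put*

$$
\Lambda=\log\{3n(1+R^2/\sigma^2)\},\qquad
\mathcal D=C\Lambda\,n^{2/3}\big(W+\sqrt M+\sqrt n\big)^{1/3}.
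$$

*Every $(M,W)$-algorithm using $n$ observations satisfies*

$$
I(\beta^*;\hat\beta)\le\frac n2+\mathcal D. \tag{6}
$$

*Moreover, let $\pi_\delta=\sup_v\mathbb P(\|\beta^*-v\|_2\le\delta)$. For every $x>0$,*

$$
\mathbb P(\|\hat\beta-\beta^*\|_2\le\delta)\le\pi_\delta\,e^{n/2+x}+\frac{\mathcal D}{x}. \tag{7}
$$

**Remarks.** The remainder is $o(n)$ whenever $\Lambda^3(W+\sqrt M+\sqrt n)=o(n)$. It involves neither the dimension nor the shape of the prior. The theorem therefore also covers low-rank, discrete and generative models.

The restrictions on $M$ and $W$ have the right exponents. Least squares on $2p$ observations reaches error $O(\sigma)$, using a window of length $2p$ or $O(p^2)$ stored numbers. Some noise is also necessary in a statement for all priors, since one exact measurement identifies a finitely supported parameter.

Two devices in the proof are borrowed. Posterior replicas, together with conditioning on independent measurements seen only by the analyst, appear in OpenAI (2026b). Averaging over the amount of side information is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Our additional step compares the volume spanned by the replicas with the information in a fresh block. This cancels the signal-to-noise ratio for every prior and leaves the constant $1/2$. The bound of OpenAI (2026a) covers exact measurements, arbitrarily small $\delta$ and memory of order $p^2$, so it is not implied by Theorem 3.

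### 3.4 The sharp threshold

**Theorem 4 (Exact discovery time).** *Fix $\omega,\eta\in(0,1)$. Assume (A1) with independent $N(0,\sigma^2)$ errors. Let $p\to\infty$ with $s\le p$ and*

$$
\frac\sigma\delta\to0,\qquad \frac\delta R\to0,\qquad \log\frac R\sigma=p^{o(1)},\qquad
p^{1+\omega}\le M\le s^{2-\omega},\qquad 0\le W\le s^{1-\omega}.
$$

*Put $\mathcal H=s\log\{pR/(s\delta)\}$. Then, with the supremum taken over $(M,W)$-algorithms,*

$$
\sup_{\hat\beta}\ \inf_{\beta^*\in\mathcal B(s,R)}\mathbb P(\|\hat\beta-\beta^*\|_2\le\delta)\longrightarrow
\begin{cases}
1,&n\ge(2+\eta)\mathcal H,\\
0,&n\le(2-\eta)\mathcal H.
\end{cases}
$$

**Remarks.** The threshold does not move anywhere in this range of $M$ and $W$. No step-size rule, screening rule or thresholding schedule can improve on Algorithm 1 at first order, and neither can unlimited computation. The range is nonempty only when $s$ is polynomially larger than $\sqrt p$. Theorem 2 has no such restriction.

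**Corollary 5 (The dense learning curve).** *Fix $\kappa>0$ and $\omega\in(0,1)$. In the setting of Theorem 3, let $\beta^*$ be uniform on the ball of radius $R$, and let $n=\lfloor\kappa p\rfloor$ with $p\to\infty$. Suppose that $\sigma/R\to0$, $\log(R/\sigma)=p^{o(1)}$, $M\le p^{2-\omega}$ and $W\le p^{1-\omega}$. Every $(M,W)$-algorithm has*

$$
\mathbb E\|\hat\beta-\beta^*\|_2^2\ge\{e^{-\kappa}-o(1)\}R^2 .
$$

*The Kaczmarz iteration (see Strohmer and Vershynin, 2009), which stores one vector, has mean squared error $\{e^{-\kappa}+o(1)\}R^2$.*

## 4 Conclusion

Locating a sparse vector to accuracy $\delta$ requires about $s\log(pR/(s\delta))$ nats. A streaming algorithm with subquadratic memory gains at most half a nat per observation, and hard thresholding of a cumulative average attains this rate.

The sharp results concern isotropic Gaussian covariates and independent noise. They do not cover the general designs and heteroscedastic errors allowed by Zhou and Lin. We have also not determined the optimal constant for near-linear memory when $s\le\sqrt p$, or when the two leading terms of (5) are comparable.

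## Appendix A. Theoretical Proofs

### Gaussian representation

We use a standard maximal inequality. If $U_i$ are i.i.d. and $\mathbb Ee^{tU_i}\le e^{t^2\varkappa^2/2}$ for all real $t$, then

$$
\mathbb P\Big(\sup_{N\ge N_0}\Big|\frac1N\sum_{i\le N}U_i\Big|>x\Big)\le2e^{-N_0x^2/(2\varkappa^2)}. \tag{8}
$$

This follows from Doob's inequality, because the sample means form a reverse martingale.

*Proof of Lemma 1.* Since the data are i.i.d., we may give each epoch its own infinite sample. Condition on everything before epoch $j$. Write $\beta^*-\beta_{j-1}=re$, where $r=r_{j-1}$ and $e$ is a unit vector. Let $z_i=X_i^\top e$, and let $P$ be the projection onto $e^\perp$.

The residuals are $rz_i+\varepsilon_i$. Thus $c$, $N$ and the $\psi_i$ are functions of the pairs $(z_i,\varepsilon_i)$, which are independent of the vectors $PX_i$. With a further independent $\zeta'\sim N(0,1)$, define

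$$
\xi_j=\sqrt{\alpha_j}\Big\{\frac{Pg}N+\frac{\sqrt q}N\zeta'e+\sqrt{\frac1{\alpha_j}-\frac q{N^2}}\,\zeta_j\Big\}.
$$

Given the past and all these pairs, $\xi_j$ is $N(0,I_p)$. Hence the $\xi_j$ are independent, and the representation holds with

$$
b_j=\Big\{\frac1N\sum_{i\le N}\psi_iz_i-r-\frac{\sqrt q}N\zeta'\Big\}e .
$$

By the Dvoretzky–Kiefer–Wolfowitz inequality with tolerance $\gamma^2/2$, outside an event of probability $2e^{-\ell_j}$ the level $c$ satisfies

$$
\mathbb P(|rz+\varepsilon|\le c)\ge1-2\gamma^2,\qquad
\mathbb P(|rz+\varepsilon|\ge c)\ge\gamma^2/2 .
$$

Fix such a $c$. If $r>0$, the residual has no atoms, and Gaussian integration by parts gives $\mathbb E\psi z=r\,\mathbb P(|rz+\varepsilon|\le c)$. If $r=0$, then $\mathbb E\psi z=0$. In both cases

$$
|\mathbb E\psi z-r|\le2\gamma^2r. \tag{9}
$$

If $c=0$, then $\psi=0$ and $N=n_j$, so (2) follows from (9). Otherwise let $\nu=\mathbb E\psi^2\ge\gamma^2c^2/2$. By (A2),

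$$
\nu\le r^2+\sigma^2+\gamma^3c^2\le r^2+\sigma^2+2\gamma\nu,
$$

so $\nu\le(r^2+\sigma^2)/(1-2\gamma)$.

Apply (8) to $\psi_i^2-\nu$, with $\varkappa=c^2/2$, $N_0=n_j$ and $x=\gamma\nu$. Outside an event of probability $2e^{-\ell_j}$, all running means of $\psi_i^2$ from time $n_j$ on lie within $\gamma\nu$ of $\nu$. The stopping rule then gives

$$
(1-\gamma)\alpha_j\nu\le N\le(1+\gamma)\alpha_j\nu+n_j .
$$

This proves the bound on $k_j=n_j+N$.

Since $|\psi z|\le c|z|$, we may also apply (8) to $\psi_iz_i-\mathbb E\psi z$, with $\varkappa=Cc$ and $N_0=\lceil(1-\gamma)\alpha_j\nu\rceil$. Outside an event of probability $2e^{-\ell_j}$, its mean at time $N$ has magnitude at most

$$
Cc\sqrt{\ell_j/(\alpha_j\nu)}\le C\gamma^{-1}\sqrt{\ell_j/\alpha_j}.
$$

Finally, $\sqrt q/N\le\alpha_j^{-1/2}$, and $|\zeta'|\le\sqrt{2\ell_j}$ except with probability $2e^{-\ell_j}$. Together with (9), these estimates bound $b_j$. The failure probabilities sum to at most $\sum_j8e^{-\ell_j}\le7\gamma$. ∎

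### Convergence

*Proof of Theorem 2.* By Lemma 1,

$$
\sqrt{a_j}\,u_j=\mu_j+G_j+\bar b_j,\qquad
\mu_j=\sqrt{a_j}\,\beta^*,\qquad
\bar b_j=a_j^{-1/2}\sum_{i\le j}\alpha_ib_i ,
$$

where $G_j=a_j^{-1/2}\sum_{i\le j}\sqrt{\alpha_i}\,\xi_i$ is $N(0,I_p)$. Put $y_j=\|\bar b_j\|_2$.

**Step 1: the error of thresholding.** Consider one coordinate $\mu+G+b$, thresholded at $\lambda$.

- Off the support, if $|b|\ge\gamma|G|$, the squared error is at most $4b^2/\gamma^2$. Otherwise it is at most $4G^2\mathbf 1\{|G|>\lambda/(1+\gamma)\}$.
- A retained support coordinate has squared error at most $(1+\gamma)G^2+2b^2/\gamma$.
- A discarded support coordinate has squared error $\mu^2$. If $|\mu|>(1+\gamma)\lambda$, then $|G|+|b|\ge\gamma|\mu|/2$. In that case either $\mu^2\le16b^2/\gamma^2$ or $\mu^2\le16G^2/\gamma^2$.

Summing over coordinates gives

$$
a_jr_j^2\le E_j+16\gamma^{-2}y_j^2,\qquad
E_j=D_j+(1+\gamma)\|G_{j,S}\|_2^2+F_j+F_j', \tag{10}
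$$

where

$$
D_j=\sum_{i\in S}\mu_{j,i}^2\mathbf 1\{\mu_{j,i}^2\le(1+\gamma)^2\lambda^2\},\qquad
F_j=\sum_{i\in S}\mu_{j,i}^2\mathbf 1\{\mu_{j,i}^2\le16G_{j,i}^2/\gamma^2\},
$$

$$
F_j'=4\sum_{i\notin S}G_{j,i}^2\mathbf 1\{|G_{j,i}|>\lambda/(1+\gamma)\}.
$$

**Step 2: each coordinate is discovered once.** Since $\gamma a_j=a_{j+1}-a_j$, telescoping gives, for every $i$ and $x\ge0$,

$$
\gamma\sum_{j\ge1}\mu_{j,i}^2\mathbf 1\{\mu_{j,i}^2\le x\}\le(1+\gamma)x .
$$

Take first $x=(1+\gamma)^2\lambda^2$. Then take $x=16G^2/\gamma^2$ for a standard normal $G$, and integrate. This yields

$$
\gamma\sum_jD_j\le(1+\gamma)^3s\lambda^2,\qquad
\gamma\sum_j\mathbb EF_j\le32s/\gamma^2. \tag{11}
$$

For a single epoch, $D_j\le(1+\gamma)^2s\lambda^2$ and $\mathbb EF_j\le16s/\gamma^2$. The identity $\mathbb E\,G^2e^{G^2/(2+2\gamma)}=(1+1/\gamma)^{3/2}$ and the choice of $\lambda$ give

$$
\mathbb EF_j'\le4s\gamma^4(1+1/\gamma)^{3/2}\le C\gamma^2s .
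$$

By Gaussian concentration, with probability at least $1-\gamma$, for all $j$,

$$
\|G_{j,S}\|_2^2\le(\sqrt s+\sqrt{2\ell_j})^2\le(1+\gamma)s+C_\gamma\ell_j. \tag{12}
$$

Apply Markov's inequality at level $\gamma$ to $\sum_{j<J}(F_j+F_j')$, and use $\gamma(J-1)\le(1+\gamma)\log(a_J/a_1)$. With probability at least $1-2\gamma$,

$$
\gamma\sum_{j<J}E_j\le(1+C\gamma)\{s\lambda^2+s\log(a_J/a_1)\}+C_\gamma(s+J\ell_J). \tag{13}
$$

**Step 3: the bias does not accumulate.** Work on the event (2). Since $a_1r_0^2\le s$, we have $y_1^2\le C_\gamma s$. For $j\ge2$ we have $\alpha_j=\gamma a_{j-1}$, so

$$
\sqrt{1+\gamma}\,y_j\le y_{j-1}+2\gamma^3\sqrt{a_{j-1}}\,r_{j-1}+C\sqrt{\ell_j/\gamma}.
$$

Insert (10), and use $(1+8\gamma^2)/\sqrt{1+\gamma}\le1-\gamma/4$. This gives

$$
y_j\le(1-\gamma/4)y_{j-1}+2\gamma^3\sqrt{E_{j-1}}+C\sqrt{\ell_j/\gamma}.
$$

By convexity of the square,

$$
y_j^2\le(1-\gamma/4)y_{j-1}^2+32\gamma^5E_{j-1}+C_\gamma\ell_j. \tag{14}
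$$

Summing (14) and using (10) again,

$$
\sum_{j<J}a_jr_j^2\le(1+C\gamma^2)\sum_{j<J}E_j+C_\gamma(s+J\ell_J). \tag{15}
$$

**Step 4: the two bounds.** By (2),

$$
T_J\le(1+4\gamma)\Big\{s+\gamma\sum_{j<J}a_jr_j^2+\sigma^2a_J\Big\}+C_\gamma J\ell_J .
$$

Now (3) follows from (13), (15) and $s\lambda^2\le(2+C\gamma)s\log(p/s)+C_\gamma s$.

For (4), iterate (14). There are deterministic weights $w_j\ge0$ with $\sum_jw_j\le1$ such that

$$
a_Jr_J^2\le E_J+C\gamma^2\sum_{j<J}w_jE_j+C_\gamma(s+\ell_J).
$$

By Markov's inequality, $F_J+F_J'+\sum_{j<J}w_j(F_j+F_j')\le C_\gamma s$ with probability at least $1-\gamma$. The single-epoch bound on $D_j$ and (12) complete the proof of (4).

**Step 5: finite precision.** Let $h=a_J^{-1/2}$. Round each residual toward zero to a multiple of $h$ before using it. Then $c$, $\psi_i$ and $q$ can be stored exactly. Round each increment $\psi_iX_i$, and each $u_j$, coordinatewise to multiples of $h/\sqrt p$.

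The rounded residuals are still functions of $(z_i,\varepsilon_i)$. Hence $\xi_j$, defined using the exact sum $\sum_i\psi_iX_i$, is still standard Gaussian. The bounds on $\nu$ are unchanged, since rounding decreases magnitudes.

The new $\psi$ differs from $\operatorname{clip}_{c+h}(rz+\varepsilon)$ by at most $2h$, and $\mathbb P(|rz+\varepsilon|\le c+h)\ge1-2\gamma^2$. Thus (9) gains an additive $2h$. The other two roundings change $b_j$ by at most $h+ha_j/\alpha_j$. The total change is at most $5h/\gamma\le5\gamma^{-1}\alpha_j^{-1/2}$, which is absorbed in (2). Steps 1–4 therefore apply.

On the events above, (13) and (15) give $r_j^2\le C_\gamma KR^2$ for $j<J$. Hence $c^2\le2\nu/\gamma^2\le C_\gamma K(R+\sigma)^2$ in every epoch. Except with probability $\gamma$, all entries of the first $\lfloor K\rfloor$ covariates and of $\zeta_1,\dots,\zeta_J$ have magnitude at most $C_\gamma K$.

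Store the absolute residuals from Step 1 of the algorithm truncated just above the bound on $c$, which does not change $c$. Every stored number is then an integer multiple of its grid width, with multiplier at most $(C_\gamma K)^C$ in magnitude. There are $O(p+n_J)$ such numbers. Halting on overflow gives the stated memory bound. ∎

### Information in one block

Rescale so that $\sigma=1$, and write $\theta$ for the random parameter, with $\|\theta\|_2\le R$. A *block* is a pair $Z=(X,Y)$ of $k\le n$ observations, with $X\in\mathbb R^{k\times p}$ and $Y=X\theta+\varepsilon$. Since the Gaussian law maximizes entropy for a given second moment, for every fixed $\theta_0$,

$$
I(\theta;Z)\le\frac k2\log\big(1+\mathbb E\|\theta-\theta_0\|_2^2\big). \tag{16}
$$

In particular, $I(\theta;Z)\le k\Lambda/2$. This bound holds for any number of rows.

**Lemma A.1.** *Let $U$ be a fixed subspace of dimension at most $m-1$, and let $d=\operatorname{dist}(\theta,U)$. Then*

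$$
I(\theta;Z)\le\frac k2\,\mathbb E\log(1+d^2)+2m\Lambda .
$$

*Proof.* Take a $k^{-1/2}$-net of the ball of radius $R$ in $U$, with at most $(1+2R\sqrt k)^{m-1}$ points. Let $\tilde\theta$ be the net point nearest to $\theta$. Let $\tilde q$ be $\|\theta-\tilde\theta\|_2^2$ rounded up to a multiple of $1/k$. Then $\tilde q\le d^2+2/k$, and $\tilde q$ takes at most $kR^2+3$ values.

The pair $(\tilde\theta,\tilde q)$ is thus a function of $\theta$ with entropy at most $m\Lambda$. Conditioning on it and applying (16),

$$
I(\theta;Z)\le m\Lambda+\frac k2\,\mathbb E\log(1+\tilde q)
\le m\Lambda+1+\frac k2\,\mathbb E\log(1+d^2).\qquad∎
$$

Let $Z'$ be a second block of $k$ rows, conditionally independent of $Z$ given $\theta$. Define

$$
\Gamma=I(\theta;Z)-I(\theta;Z'\mid Z)\ge0,\qquad
e_m=\frac{M+k\Lambda}m+2m\Lambda .
$$

**Lemma A.2.** *Let $V$ be a function of $Z$ taking at most $2^M$ values. For every integer $2\le m\le n$,*

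$$
I(\theta;V)\le\frac k2+\Gamma+e_m .
$$

*Proof.* Given $Z$, draw independent replicas $\Theta=(\theta_1,\dots,\theta_m)$ from the posterior of $\theta$. Each pair $(\theta_j,Z)$ has the law of $(\theta,Z)$. By their conditional independence,

$$
I(\Theta;Z)=I(\Theta;V)+I(\Theta;Z\mid V)\le M+m\{I(\theta;Z)-I(\theta;V)\}. \tag{17}
$$

We next bound $I(\Theta;Z)$ from below. Let $A$ be the matrix with columns

$$
A_j=\sqrt{\frac{j-1}j}\Big(\theta_j-\frac1{j-1}\sum_{i<j}\theta_i\Big),\qquad j=2,\dots,m .
$$

Given $Z$, each $A_j$ is centered and has the posterior covariance of $\theta$. Therefore

$$
\mathbb E\|XA_j\|_2^2=\mathbb E\|X\theta-\mathbb E(X\theta\mid Z)\|_2^2\le\mathbb E\|X\theta-Y\|_2^2=k .
$$

For fixed $A$ and a standard Gaussian matrix $X$, we have $\mathbb Ee^{-\|XA\|_F^2/2}=\det(I+A^\top A)^{-k/2}$. Apply the Donsker–Varadhan inequality, $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$, to the conditional law of $X$ given $\Theta$ and its marginal law. It gives

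$$
I(\Theta;Z)\ge I(\Theta;X)\ge\frac k2\,\mathbb E\log\det(I+A^\top A)-\frac{(m-1)k}2. \tag{18}
$$

Let $d_j$ be the distance from $\theta_j$ to $\operatorname{span}(\theta_1,\dots,\theta_{j-1})$. Gram–Schmidt orthogonalization of the columns of $A$ stacked on an identity matrix shows that

$$
\det(I+A^\top A)\ge\prod_{j=2}^m\Big(1+\frac{j-1}jd_j^2\Big)\ge\frac1m\prod_{j=2}^m(1+d_j^2).
$$

Given $Z$ and $\theta_1,\dots,\theta_{j-1}$, this span is fixed and $\theta_j$ has the posterior law. Apply Lemma A.1 to that law and average. Writing $I'=I(\theta;Z'\mid Z)$, we obtain

$$
\frac k2\,\mathbb E\log(1+d_j^2)\ge I'-2m\Lambda .
$$

Insert the last two displays into (18). Since $I'\le k\Lambda/2$ and $\log m\le\Lambda$,

$$
\frac1mI(\Theta;Z)\ge I'-\frac k2-2m\Lambda-\frac{k\Lambda}m .
$$

Comparison with (17) proves the lemma. ∎

The next lemma upgrades this average bound, as needed for (7).

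**Lemma A.3.** *In the setting of Lemma A.2, let $\iota=\log\{P(V\mid\theta)/P(V)\}$ and $\bar\iota=\mathbb E(\iota\mid\theta)$. Then*

$$
\mathbb E(\bar\iota-k/2)_+\le\Gamma+e_m+2,\qquad
\mathbb E\iota^2\le C(k\Lambda)^2 .
$$

*Proof.* Let $\chi=\mathbf 1\{\bar\iota>k/2\}$ and $w=\mathbb P(\chi=1)$. For the first claim we may assume $w>0$. Then

$$
\mathbb E(\bar\iota\mid\chi=1)=I(\theta;V\mid\chi=1)+\mathrm{KL}(P_{V\mid\chi=1}\|P_V),
$$

and the last term is at most $\log(1/w)$. Let $\Gamma_0,\Gamma_1\ge0$ be the values of $\Gamma$ under the two conditional priors. Lemma A.2 gives

$$
\mathbb E(\bar\iota-k/2)_+\le w\Gamma_1+e_m+w\log(1/w).
$$

Because $\chi$ is a binary function of $\theta$ and $\Gamma_0\ge0$,

$$
w\Gamma_1\le I(\theta;Z\mid\chi)-I(\theta;Z'\mid Z,\chi)\le\Gamma+\log2 .
$$

This proves the first claim.

For the second, let $P_0$ be the law under which $X$ is standard Gaussian and $Y\sim N(0,4(1+R^2)I_k)$ is independent of it. The likelihood ratio of one row is at most $2\sqrt{1+R^2}\exp\{Y_1^2/(8+8R^2)\}$, whose mean given $\theta$ is at most $e^\Lambda$. Data processing for the $\chi^2$-divergence gives $\mathbb E\{P(V\mid\theta)/P_0(V)\}\le e^{k\Lambda}$.

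Also $\mathbb E\{P_0(V)/P(V)\}\le1$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{\iota/2}\le e^{k\Lambda/2}$. Together with $\mathbb Ee^{-\iota}\le1$, this yields

$$
\mathbb P(\iota>k\Lambda+x)\le e^{-x/2},\qquad \mathbb P(\iota<-x)\le e^{-x},
$$

and the second claim follows. ∎

### Information in the stream

*Proof of Theorem 3.* Condition on the random seed, so that the algorithm is deterministic. We construct a transcript $\mathsf T$ that determines $\hat\beta$ and whose information density $\iota=\log(dP_{\mathsf T\mid\theta}/dP_{\mathsf T})$ satisfies

$$
\mathbb E(\iota-n/2)_+\le\mathcal D. \tag{19}
$$

This implies (6), because $I(\theta;\hat\beta)\le\mathbb E\iota$. It also implies (7). Indeed, success has probability at most $\pi_\delta$ under $P_\theta\otimes P_{\mathsf T}$. A change of measure bounds the probability of success on $\{\iota\le n/2+x\}$ by $\pi_\delta e^{n/2+x}$. Markov's inequality bounds the probability of $\{\iota>n/2+x\}$ by $\mathcal D/x$. Both conclusions persist after averaging over the independent seed.

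We use that every information density satisfies $\mathbb Ee^{-\iota}\le1$, and hence $\mathbb E\iota_+\le\mathbb E\iota+1$.

Put $Q=W+\sqrt M+\sqrt n$ and $\rho=(Q/n)^{1/3}$, so that $\mathcal D=Cn\rho\Lambda$. If $\rho>1/2$, take $\mathsf T$ to be the whole sample and use (16). Otherwise set

$$
m=\lceil Q\rceil,\qquad k=\lceil n\rho^2\rceil,\qquad L=\lceil1/\rho\rceil,\qquad B=\lceil n/(k+W)\rceil .
$$

Then $2\le m\le n$, $k\le n$ and $Bk\le n+k$.

Pad the beginning of the stream with observations that the algorithm ignores. Divide the padded stream into $B$ periods. Period $b$ consists of a block $Z^b$ of $k$ observations followed by a gap of $W$ observations.

Let $O$ collect all the gap observations, and let $V^b$ be the memory state at the end of period $b$. The window cannot reach across a gap. Therefore $V^b$ is a function of $(V^{b-1},Z^b,O)$, and $\hat\beta$ is a function of $(V^B,O)$.

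Generate further blocks $\tilde Z_1,\tilde Z_2,\dots$ of $k$ rows from the same $\theta$. For $0\le l\le L$, define

$$
\mathcal C_{b,l}=(O,\tilde Z_1,\dots,\tilde Z_l,V^1,\dots,V^{b-1}),\qquad
i_{b,l}=I(\theta;\tilde Z_{l+1}\mid\mathcal C_{b,l})\in[0,k\Lambda/2].
$$

For $l<L$, consider the transcript $\mathsf T=\mathcal C_{B+1,l}$. Its information density is $\iota_0+\sum_{b=1}^B\iota_b$, where $\iota_0$ is that of $\mathcal C_{1,l}$ and

$$
\iota_b=\log\frac{P(V^b\mid\theta,\mathcal C_{b,l})}{P(V^b\mid\mathcal C_{b,l})}.
$$

Write $\bar\iota_b=\mathbb E(\iota_b\mid\theta,\mathcal C_{b,l})$. By (16), $\mathbb E(\iota_0)_+\le(BW+Lk)\Lambda/2+1$.

The covariates and errors of $Z^b$ are independent of $(\theta,\mathcal C_{b,l})$. We may therefore apply Lemma A.3 conditionally on $\mathcal C_{b,l}$. The conditional value of $\Gamma$ has mean $i_{b,l}-i_{b,l+1}$, so

$$
\mathbb E(\bar\iota_b-k/2)_+\le i_{b,l}-i_{b,l+1}+e_m+2 .
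$$

The variables $\iota_b-\bar\iota_b$ are martingale differences for the filtration generated by $(\theta,\mathcal C_{b+1,l})$. The second part of Lemma A.3 gives

$$
\mathbb E\Big|\sum_b(\iota_b-\bar\iota_b)\Big|\le C\sqrt B\,k\Lambda .
$$

Average over $l=0,\dots,L-1$. The differences $i_{b,l}-i_{b,l+1}$ telescope. Hence, for at least one $l$,

$$
\mathbb E(\iota-n/2)_+\le\frac k2+1+\frac{(BW+Lk)\Lambda}2
+B\Big(\frac{k\Lambda}{2L}+e_m+2\Big)+C\sqrt B\,k\Lambda .
$$

Our choices give $k\le2n\rho^2$, $1/\rho\le L\le2/\rho$ and $B\le2/\rho^2$. They also give $W\Lambda+e_m+2\le CQ\Lambda=Cn\rho^3\Lambda$. Every term on the right is thus at most $Cn\rho\Lambda$, which proves (19). ∎

### The sharp threshold

*Proof of Theorem 4.* The hypotheses imply $s\ge\sqrt p$ and $\mathcal H/s\to\infty$.

For the first case, fix a small $\gamma$ and choose $J$ as in (5). Then $J\le p^{o(1)}$, so $J\log2J=o(s)$. Since $\sigma/\delta\to0$, the bound (5) equals $(2+C\gamma+o(1))\mathcal H$. Also $\log K\le p^{o(1)}$, so the algorithm uses $p^{1+o(1)}\le M$ bits. The optimal success probability therefore has lower limit at least $1-C\gamma$ for every sufficiently small $\gamma$. Hence it tends to one.

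For the second case, choose $S$ uniformly among sets of size $s$. Given $S$, draw its coefficients independently and uniformly from $[R/(2\sqrt s),R/\sqrt s]$. This prior is supported on $\mathcal B(s,R)$.

Fix $v\in\mathbb R^p$. Put $S_v=\{i:|v_i|>R/(4\sqrt s)\}$ and $f=16\delta^2/R^2$, which is eventually less than one. If $\|\beta^*-v\|_2\le\delta$, then $|S\triangle S_v|\le fs$. The number of such supports is at most

$$
\{ep/(fs)\}^{fs}\le(p/s)^{fs}e^s,
$$

out of $\binom ps\ge(p/s)^s$ in total. An $s$-dimensional ball of radius $\delta$ has volume at most $(2\pi e\delta^2/s)^{s/2}$. Given any support, the probability that $\|\beta^*-v\|_2\le\delta$ is therefore at most $(9\delta/R)^s$. Consequently,

$$
\log\frac1{\pi_\delta}\ge(1-f)\,s\log\frac ps+s\log\frac R\delta-4s=(1-o(1))\mathcal H .
$$

For $n\le(2-\eta)\mathcal H$ we have $\Lambda\le p^{o(1)}$, and so

$$
\frac{\mathcal D}{\mathcal H}\le p^{o(1)}\Big(\frac{W+\sqrt M+\sqrt{\mathcal H}}{\mathcal H}\Big)^{1/3}\to0 .
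$$

With $x=\eta\mathcal H/4$, both terms of (7) tend to zero, uniformly over algorithms. The worst-case success probability is at most its average under the prior. ∎

*Proof of Corollary 5.* By Stirling's formula, $\beta^*$ has differential entropy $\frac p2\log(2\pi eR^2/p)-O(\log p)$. If the mean squared error is $D$, its conditional entropy given $\hat\beta$ is at most $\frac p2\log(2\pi eD/p)$. Hence

$$
D\ge R^2\exp\Big\{-\frac{2I(\beta^*;\hat\beta)+O(\log p)}p\Big\}.
$$

Since $\mathcal D=o(p)$, the lower bound follows from (6).

The Kaczmarz iteration starts at zero and updates

$$
\beta\leftarrow\beta+\frac{Y_t-X_t^\top\beta}{\|X_t\|_2^2}X_t .
$$

Its mean squared error obeys $D_t=(1-1/p)D_{t-1}+\sigma^2/(p-2)$, with $D_0=R^2p/(p+2)$. Thus $D_n=\{e^{-\kappa}+o(1)\}R^2$. ∎
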